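# Abelian theorems for nonparametric stochastic volatility models with co-jumps, and the estimation of jump activity of volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-factor stochastic volatility models observed at one fixed time step. The variance is an elliptic diffusion with finite variation jumps, reflected in a compact interval. All coefficients are unknown functions, and price and variance may jump together in a state-dependent way. Leverage is allowed, subject to a boundary condition and a monotonicity condition. We prove an Abelian theorem which recovers the law of the hidden spot variances from characteristic functions of returns. The returns determine the generator of the variance up to an operator of finite rank, and we show that this ambiguity does occur. The Blumenthal-Getoor index of the variance is nevertheless identified. For stable-like small jumps it can be estimated at a logarithmic rate, even when the price jumps are more active, and no polynomial rate is possible.

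*Keywords:* stochastic volatility, Abelian theorem, Blumenthal-Getoor index, co-jumps, aliasing

## 1 Introduction

Let a log-price $X$ and its variance $V$ solve

$$dX_t=\mu(V_t)dt+\sqrt{V_t}\,dW_{1,t}+dJ_{1,t}+dZ_t,\tag{1}$$

$$dV_t=\beta(V_t)dt+\sigma(V_t)\,dW_{2,t}+dJ_{2,t}+d\Lambda_t.\tag{2}$$

The reflection term $\Lambda$ keeps $V$ in $\mathbb V=[v_-,v_+]\subset(0,\infty)$, and the Wiener processes have correlation $\rho(V_t)$. The process $(J_1,J_2)$ is the sum of its jumps, whose compensator is $\kappa(V_{t-},dx,dy)dt$ with $V_{t-}+y\in\mathbb V$. The Lévy process $Z$ is independent of $(X-Z,V)$. The functions $\mu,\beta,\sigma,\rho$, the kernel $\kappa$ and the law of $Z$ are unknown. The process $V$ is stationary and hidden, and the data are $X_0,X_\Delta,\dots,X_{n\Delta}$ with $\Delta$ fixed.

Write $\nu(v,dy)$ for the marginal of $\kappa(v,dx,dy)$ on $\{y\ne0\}$. Our object is the Blumenthal-Getoor (BG) index of volatility,

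$$\mathtt{BG}(v)=\inf\Big\{r>0:\int|y|^r\,\nu(v,dy)<\infty\Big\}.$$

The index of an observed process was estimated from high-frequency data by Aït-Sahalia and Jacod, 2009 and Mies, 2020. For a Lévy process at low frequency this was done by Belomestny, 2010. Using the VIX as a proxy, Todorov and Tauchen, 2011 found that volatility jumps are very active and tend to coincide with price jumps.

Belomestny and Panov, 2011 asked whether low-frequency prices alone reveal the activity of volatility. For affine models of Heston type, with Lévy jumps of indexes $\gamma_1$ in the price and $\gamma_2$ in the variance, they obtained the expansion

$$\log|\mathbb Ee^{\mathrm iu(X_\Delta-X_0)}|=-c_1u-c_2u^{\gamma_1\vee\gamma_2}(1+o(1)).$$

It leads to logarithmic rates for $\gamma_2$ when $\gamma_2\ge\gamma_1$. Their method, like that of Belomestny, 2011, rests on the affine structure.

Nonparametric inference at low frequency has mainly relied on spectral methods for directly observed reversible processes. See Hansen, Scheinkman and Touzi, 1998 and Gobet, Hoffmann and Reiß, 2004; the reflected setting comes from the latter paper. Jumps generally destroy reversibility, and then different generators can have the same transition operator. This is the aliasing problem (Speakman, 1967; Phillips, 1973).

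We answer the question of Belomestny and Panov without a parametric or affine structure, under the assumptions of Section 2. Their expansion is replaced by two Abelian theorems. The first shows that a generating function of the characteristic functions of returns yields the joint law of two spot variances. The second shows that, for stable-like jumps of index $\gamma$, the decay rates of $V$ satisfy

$$\lambda_j=\tau_1j^2+\tau_2j^{\gamma}(1+O(j^{-\varkappa})).\tag{3}$$

We then prove that $n$ returns determine $\lambda_j$, up to a bounded error, for $j$ as large as $(\log n)^{1/6}/\log\log n$, up to a constant factor. This gives a logarithmic rate for $\gamma$. It holds although the model is not identifiable: we construct two models with different laws of $V$ and exactly the same law of returns.

Section 2 states the Abelian theorems and describes what is identified. Section 3 treats estimation, and Section 4 concludes. The proofs are in Sections 5 and 6. The Appendix lists the classical results that we use.

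## 2 Abelian theorems

Fix $K\ge1$ and $\alpha\in(0,1)$, and put $\omega(v)=(1-\rho(v)^2)v$. We always assume the following.

**(AD)** The norms $\|\sigma\|_{C^2},\|\beta\|_{C^1},\|\rho\|_{C^1},\|\mu\|_\infty$ are at most $K$, and
$$\sigma\ge1/K,\qquad\rho(v_\pm)=0,\qquad\omega'\ge1/K.$$

**(AJ)** The process $Z$ has no Gaussian part, and its Lévy measure satisfies $\int(x^2\wedge1)\nu_Z(dx)\le K$. For all $v\in\mathbb V$ and $t>0$,
$$\int(|x|\wedge1)\,\kappa(v,dx,dy)\le K,\qquad\nu(v,\{|y|>t\})\le Kt^{-\alpha}.$$

The kernel need only be measurable in $v$. The correlation vanishes at the barriers, as in the Jacobi model of Ackerer, Filipović and Pulido, 2018. For rates we fix $\varkappa\in(0,1/2)$, take $\alpha=1-\varkappa$, and add one condition.

**(AN)** For some $\gamma\in[\varkappa,1-\varkappa]$, on the set $\{y:v+y\in\mathbb V\}$,
$$\nu(v,dy)=\frac{k_+(v)1_{y>0}+k_-(v)1_{y<0}}{|y|^{1+\gamma}}\,dy+\nu_0(v,dy),\qquad|\nu_0|(v,\{|y|>t\})\le Kt^{\varkappa-\gamma}.$$
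The functions $k_\pm\ge0$ and their Lipschitz constants are bounded by $K$, and $\int(k_++k_-)dv\ge1/K$.

Unless stated otherwise, $C$ and the $O$-symbols depend only on $K,\alpha,\mathbb V,\Delta$. Write $\mathbb Ee^{\mathrm iuZ_t}=e^{t\psi(u)}$, and let $\pi_V$ be the law of $V_0$. For integers $k,p,l\ge0$ define

$$\phi_{k,p,l}(u)=\mathbb E\exp\big\{\mathrm iu\big(X_{k\Delta}-X_0+X_{(k+p+l)\Delta}-X_{(k+p)\Delta}\big)\big\},\qquad\mathcal G_{u,p}(z_1,z_2)=\sum_{k,l\ge0}\phi_{k,p,l}(u)z_1^kz_2^l.$$

**Theorem 2.1.** *Assume (AD) and (AJ). Then $\mathcal G_{u,p}$ extends meromorphically to $\mathbb C^2$. Let $\mathcal M_{u,p}(c_1,c_2)$ be its mean over the torus $|z_i|=e^{\Delta u^2c_i/2}$, $i=1,2$. For all large $u$ there is a set $\mathcal C_u$, which fills at least three quarters of every subinterval of $\mathbb V$ of length $1/u$, such that for $c_1,c_2\in\mathcal C_u$ and $p\ge0$,*

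$$\big|\mathcal M_{u,p}(c_1,c_2)-\mathrm P(V_0>c_1,V_{p\Delta}>c_2)\big|\le C\Big(\frac{\log u}{u^{1/4}}+\frac{|\operatorname{Re}\psi(u)|}{u^2}\Big).$$

*The right-hand side tends to zero as $u\to\infty$.*

Let $L$ be the generator of $V$. Put $\ell=\int_{\mathbb V}dv/\sigma(v)$ and $\vartheta(v)=(\pi/\ell)\int_{v_-}^vdw/\sigma(w)$.

**Theorem 2.2.** *Assume (AD) and (AJ). There is $j_0\le C$ such that the spectrum of $-L$ consists of finitely many eigenvalues of modulus at most $C$ and of simple real eigenvalues*
$$\lambda_j=\tau_1j^2+O(j^\alpha),\quad j\ge j_0,\qquad\tau_1=\pi^2/(2\ell^2).$$
*If (AN) also holds, then (3) holds with*
$$\tau_2=\frac{\Gamma(1-\gamma)\cos(\pi\gamma/2)}{\pi\gamma}\int_{\mathbb V}(k_++k_-)(\vartheta')^{1+\gamma}dv.$$

A tilde will mark the objects of a second model with the same $\mathbb V$ and $\Delta$.

**Theorem 2.3.** *(i) Suppose that two models satisfying (AD) and (AJ) give the same law to $(X_{k\Delta}-X_0)_{k\ge1}$. Then $\pi_V=\tilde\pi_V$, $\sigma=\tilde\sigma$ and $\beta=\tilde\beta$. Moreover, there is a continuous kernel $\Xi$ of finite rank on $\mathbb V^2$ such that, for almost every $v$,*
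$$\nu(v,dy)-\tilde\nu(v,dy)=\Xi(v,v+y)\,dy.$$
*In particular, $\mathtt{BG}(v)$ is identified for almost every $v$.*

*(ii) For every $\Delta>0$ there are two such models, which also satisfy (AN) for $K$ large enough, with $\Xi\ne0$. Their volatility processes have different laws.*

**Discussion.** To see why Theorem 2.1 is plausible, let $X$ be a Brownian motion with constant variance $V$. Then $\sum_kz^k\mathbb Ee^{\mathrm iu(X_{k\Delta}-X_0)}=(1-ze^{-\Delta u^2V/2})^{-1}$. The mean of this function over $|z|=e^{\Delta u^2c/2}$ is $1_{V>c}$. In general the mean is a spectral projection of a non-self-adjoint operator. It selects eigenvalues by their moduli only, so aliasing does not affect it.

## 3 Estimation of the Blumenthal-Getoor index

Let $\mathcal A=\mathcal A(K,\varkappa)$ be the class of models satisfying (AD), (AJ) and (AN). Put $N=\lceil\log n\rceil$ and $u_n=(c_*\log n)^{1/3}$. To each model attach the vector $\Phi=(\phi_{k,p,l}(u_n))_{0\le k,p,l\le N}$. Its empirical version $\Phi_n$ has the entries

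$$\frac1{n-3N+1}\sum_{i=0}^{n-3N}\exp\big\{\mathrm iu_n\big(X_{(i+k)\Delta}-X_{i\Delta}+X_{(i+k+p+l)\Delta}-X_{(i+k+p)\Delta}\big)\big\}.$$

Fix finitely many models of $\mathcal A$ whose vectors form an $n^{-1/4}$-net, in the maximum norm, of all the vectors $\Phi$. Select one whose vector is nearest to $\Phi_n$, and let $\gamma_n$ be its index.

**Theorem 3.1.** *There are $c_*>0$ and $C$ such that, for all large $n$,*

$$\sup_{\mathcal A}\mathrm P\bigg\{|\gamma_n-\gamma|>C\Big(\frac{\log\log n}{(\log n)^{1/6}}\Big)^{\varkappa}\bigg\}\le C\,\frac{\log^4n}{\sqrt n}.$$

**Theorem 3.2.** *Let $K$ be large enough in terms of $\varkappa$ and $\mathbb V$. Then, for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{\mathcal A}\mathrm P\{|\hat\gamma-\gamma|>n^{-\varepsilon}\}\ge1/2,$$
*where the infimum is over all estimators based on the $n$ returns.*

**Discussion.** The activity of the price jumps does not enter the rate. The process $Z$ may have infinite variation, and every jump of $V$ may come with a jump of $X$. The estimator is meant to establish the rate and is not a practical algorithm. We do not claim that the exponent $\varkappa/6$ is optimal.

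## 4 Conclusion

In the model (1)-(2), low-frequency returns can leave the law of volatility undetermined. They determine its jump kernel up to a bounded density, and this is enough to recover the jump activity. For stable-like jumps the rate is logarithmic, as in the affine theory.

Our class does not contain the affine models, whose variance is unbounded. We have not treated $\sigma=0$ or volatility jumps of infinite variation.

## 5 Proofs

Let $m(v)=\sigma(v)^{-2}\exp\int_{v_-}^v2\beta/\sigma^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2(m)=L^2(\mathbb V,m(v)dv)$. Put $r=\rho\sqrt v$. On $\mathcal D=\{f\in H^2:f'(v_\pm)=0\}$ define

$$H_0f=-\tfrac12\sigma^2f''-\beta f',\qquad\mathcal J_uf(v)=\int\big(e^{\mathrm iux}f(v+y)-f(v)\big)\kappa(v,dx,dy),$$

$$A_uf=-H_0f+\mathrm iu(r\sigma f'+\mu f)-\tfrac12u^2vf+\mathcal J_uf.$$

The operator $H_0$ is self-adjoint, and $L=A_0$. By (AJ),
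$$\int|f(v+y)-f(v)|\,\nu(v,dy)\le K\int|f'(w)|\,|w-v|^{-\alpha}dw.$$
The integrand on the left is also at most $\min(|y|\|f'\|_\infty,2\|f\|_\infty)$. Hence

$$\|\mathcal J_uf\|\le C\big((1+|u|)\|f\|+\|f'\|\big),\qquad\|\mathcal J_0f\|_\infty\le C\|f\|_\infty^{1-\alpha}\|f'\|_\infty^\alpha.\tag{4}$$

So $-A_u$ comes from a closed sectorial form on $H^1$. It has compact resolvent, and $e^{tA_u}$ is an analytic semigroup. Put $T_u=e^{\Delta A_u}$ and $S_u=e^{\Delta\psi(u)}T_u$. By Lemma 6.1, $\pi_V$ has a density $\varpi$ with respect to $m$, and

$$\phi_{k,p,l}(u)=\langle S_u^kT_0^pS_u^l\mathbf 1,\varpi\rangle.\tag{5}$$

For large $u$ put $h=1/u$ and $B=-2h^2A_u$. Let $\Pi(c)$ be the Riesz projection of $B$ for its eigenvalues with real part below $c$. If no eigenvalue has real part $c$, the spectral mapping theorem gives

$$\frac1{2\pi}\int_0^{2\pi}(I-\varrho e^{\mathrm i\theta}S_u)^{-1}d\theta=I-\Pi(c),\qquad\varrho=e^{\Delta u^2c/2-\Delta\operatorname{Re}\psi(u)}.\tag{6}$$

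The models built in Sections 5.3 and 5.5 have kernels that depend continuously on $v$ and are dominated by a fixed Lévy measure. Weak solutions for them arise as limits of finite activity solutions. They are Feller by Lemma 6.1(i), which does not use stationarity, so stationary versions exist.

### 5.1 Proof of Theorem 2.1

By (5),
$$\mathcal G_{u,p}=\langle(I-z_1S_u)^{-1}T_0^p(I-z_2S_u)^{-1}\mathbf 1,\varpi\rangle.$$
This is meromorphic because $S_u$ is compact. Put $s=2u^{-2}\operatorname{Re}\psi(u)$, which tends to zero since $Z$ has no Gaussian part. Let $\mathcal C_u$ consist of those $c\in\mathbb V$ for which $c+s$ is good in the sense of Lemma 6.2. By (6),

$$\mathcal M_{u,p}(c_1,c_2)=\big\langle T_0^p(I-\Pi(c_2+s))\mathbf 1,\ (I-\Pi(c_1+s))^*\varpi\big\rangle.$$

Lemma 6.1 bounds $\|T_0^p\|$, $\|\varpi\|_\infty$ and $\|\varpi'\|_\infty$ by $C$. By Lemma 6.3, replacing the two projections by indicator functions costs $O(h^{1/4}\log u)$. The result is $\mathrm P(V_0>c_1+s,V_{p\Delta}>c_2+s)$. Removing $s$ costs $O(|s|)$. ∎

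### 5.2 Proof of Theorem 2.2

**1. Location of the spectrum.** Let $\lambda_j^0$ and $e_j$ be the eigenvalues and normalized eigenfunctions of $H_0$, and let $R_0=(H_0-\lambda)^{-1}$. Take $|\lambda|\ge C$ outside the discs $|\lambda-\lambda_j^0|<\tau_1j/2$. Fact 7.1 and (4) give
$$\|\mathcal J_0R_0\|_{L^1\to L^\infty}\le C|\lambda|^{(\alpha-1)/2}.$$
So $(-L-\lambda)^{-1}$ exists for such $\lambda$, and

$$(-L-\lambda)^{-1}-R_0=R_0\,\mathcal J_0R_0(I-\mathcal J_0R_0)^{-1}.\tag{7}$$

Integrate (7) around the $j$-th disc. The kernel of the Riesz projection $P_j$ differs from $e_j(v)e_j(w)$ by $O(j^{\alpha-1})$, and the $v$-derivative of the difference is $O(j^\alpha)$. For $j\ge j_0$ the disc therefore contains exactly one eigenvalue $\lambda_j$, and it is simple. It is real because $L$ commutes with conjugation.

Put $\psi_j=P_je_j$. Then $P_j=\langle\cdot,\varphi_j\rangle\psi_j$ with real functions satisfying

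$$\|\psi_j-e_j\|_\infty+j^{-1}\|\psi_j'-e_j'\|_\infty+\|\varphi_j-e_j\|_\infty\le Cj^{\alpha-1}.\tag{8}$$

By (4) and (8),

$$\lambda_j-\lambda_j^0=-\frac{\langle\mathcal J_0\psi_j,e_j\rangle}{\langle\psi_j,e_j\rangle}=-\langle\mathcal J_0e_j,e_j\rangle+O(j^{2\alpha-1})=O(j^\alpha).\tag{9}$$

For later use, integrate (7) also over the circle $|\lambda|=(\lambda_j^0+\lambda_{j+1}^0)/2$. On it $\oint\|R_0\||d\lambda|\le C\log j$. So the corresponding projections of $-L$ and $H_0$ differ by $O(j^{\alpha-1}\log j)$ in norm. Hence the generalized eigenfunctions of $L$ span a dense subspace.

**2. The second term.** Under (AN), step 1 applies with $\gamma$ in place of $\alpha$. The error $O(j^{2\gamma-1})$ in (9) is then $O(j^{\gamma-\varkappa})$.

By Fact 7.1 and (4), we may replace $e_j$ in $\langle\mathcal J_0e_j,e_j\rangle$ by $f=a\cos(j\vartheta)$, where $a^2m=2\vartheta'/\pi$, at a cost $O(1)$. Since $a$ is Lipschitz,

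$$\mathcal J_0f(v)=a(v)\operatorname{Re}\big(e^{\mathrm ij\vartheta(v)}\Psi(v)\big)+O(1),\qquad\Psi(v)=\int\big(e^{\mathrm ij(\vartheta(v+y)-\vartheta(v))}-1\big)\nu(v,dy).$$

The part $\nu_0$ contributes $O(j^{\gamma-\varkappa})$ to $\Psi$. In the main part substitute $z=\vartheta(v+y)-\vartheta(v)$. This turns $|y|^{-1-\gamma}dy$ into $\vartheta'(v)^\gamma|z|^{-1-\gamma}(1+O(|z|))dz$. Dropping the $O(|z|)$ term and extending the integral to $\mathbb R$ costs $O(\operatorname{dist}(v,\{v_\pm\})^{-\gamma})$. Thus, up to $O(j^{\gamma-\varkappa})$ in $L^1(dv)$,

$$\Psi=-\gamma^{-1}\Gamma(1-\gamma)(j\vartheta')^\gamma\big(k_+e^{-\mathrm i\pi\gamma/2}+k_-e^{\mathrm i\pi\gamma/2}\big).$$

Finally,
$$\langle\mathcal J_0f,f\rangle=\pi^{-1}\int\vartheta'\operatorname{Re}\big((1+e^{2\mathrm ij\vartheta})\Psi\big)dv+O(1).$$
The main term of $\Psi$ contributes $O(j^{\gamma-1})$ to the oscillating part, by one integration by parts. What remains is $-\tau_2j^\gamma+O(j^{\gamma-\varkappa})$. ∎

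### 5.3 Proof of Theorem 2.3

**Part (i).** The set $\mathcal C_u\cap\tilde{\mathcal C}_u$ meets every subinterval of $\mathbb V$ of length $1/u$. By Theorem 2.1, $(V_0,V_\Delta)$ has the same law in both models. Since $\varpi>0$, we get $T_0=\tilde T_0$.

Choose a small $\epsilon>0$ and let $P$ be the Riesz projection of $T_0$ for its eigenvalues of modulus above $\epsilon$. It has finite rank. By Theorem 2.2, every other nonzero eigenvalue of $T_0$ is simple and comes from a real eigenvalue of $L$, and likewise of $\tilde L$. So $L$ and $\tilde L$ agree on these eigenfunctions. They span a dense subspace of the range of $I-P$, whence $e^{tL}(I-P)=e^{t\tilde L}(I-P)$ for all $t$.

It follows that $L-\tilde L=(L-\tilde L)P$. This operator has a continuous kernel $\Xi$ with respect to Lebesgue measure, because the ranges of $P$ and $P^*$ lie in $H^1$. Thus, for almost every $v$,
$$(L-\tilde L)f(v)=\int\Xi(v,w)f(w)dw\qquad\text{for all }f\in C^2\cap\mathcal D.$$
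Functions vanishing near $v$ give the formula for $\nu-\tilde\nu$. The coefficients of $f''(v)$ and $f'(v)$ then give $\sigma=\tilde\sigma$ and $\beta=\tilde\beta$.

**Part (ii).** As in the classical aliasing examples, we shift two eigenvalues by $\pm2\pi\mathrm i/\Delta$. The shift has to be made for all $u$ at once, and it has to come from a jump kernel. Take $\sigma=1$, $\beta=\mu=\rho=0$ and $Z=0$. Write $\langle u\rangle=1+|u|$. Constants here may depend on the construction, but not on $\Delta$.

**1. The first model.** The operator $A_u^0=-H_0-u^2v/2$ has simple eigenvalues $E_0>E_1>\cdots$ and real orthonormal eigenfunctions $f_i$. All of them are smooth and even in $u$. Substitute $v=v_-+|u|^{-2/3}t$. By the min-max principle, $|u|^{-4/3}(E_i+u^2v_-/2)$ converges to the $i$-th Neumann eigenvalue of $\frac12(\partial_t^2-t)$ on $\mathbb R_+$. These limits are distinct.

Let $\theta(u)$ be smooth and odd, with $\theta=\pi/2$ for $u\ge1$. Let $\chi(u)\in[0,1]$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. In the basis $f_1,f_2$ put

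$$M_u=\chi\begin{pmatrix}\mathrm i\sin\theta&\cos\theta\\-\cos\theta&E_1-E_2-\mathrm i\sin\theta\end{pmatrix},$$

and let $M_u=0$ on the orthogonal complement. Let $Q_u$ be the projection onto that complement.

We have $M_{-u}=\overline{M_u}$ and $M_0\mathbf 1=0$. By Fourier inversion in $u$, $M_u$ has the form $\mathcal J_u$ for a real signed density $g_M(v,x,y)$ with $|g_M|\le C_1/(1+x^2)$. On $\{v+y\in\mathbb V\}$ define

$$\kappa=\Big(g_M+\frac{C_1}{1+\eta^2x^2}+\epsilon\sum_{i\ge0}b_i(x,y)\Big)dx\,dy+\epsilon\,\delta_0(dx)\frac{dy}{|y|^{3/2}},\qquad b_i=\frac{2^i}{1+4^ix^2}\cdot\frac{2^{2i/3}}{1+2^{4i/3}y^2}.$$

This kernel is nonnegative. The sum $\sum b_i$ integrates $|x|\wedge1$, and it gives mass $O(\log(1/t))$ to $\{|y|>t\}$ as $t\to0$. So (AJ) and (AN) hold, with $\gamma=1/2$.

Let $U$ be averaging over $\mathbb V$, let $R=\pi C_1|\mathbb V|/\eta$, and let $\epsilon D_u$ be the jump operator of the terms containing $\epsilon$. Then

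$$A_u+R=A_u^0+M_u+Re^{-|u|/\eta}U+\epsilon D_u.$$

**2. Two isolated eigenvalues.** The operator
$$\mathcal N_u=A_u^0+M_u+1_{|u|\le1}Re^{-|u|/\eta}Q_uUQ_u$$
is normal, and it is self-adjoint on the range of $Q_u$. Its other two eigenvalues $z_\pm(u)$ are continuous in $u$ and have imaginary parts $\pm\chi(u)$. They equal $E_1,E_2$ in some order where $\chi=0$. Their distance from each other and from the rest of the spectrum is therefore at least $\langle u\rangle^{4/3}/C$, uniformly in $\eta$.

At $u=0$ the functions $f_1,f_2$ are orthogonal to the constants. By evenness, $\|U-Q_uUQ_u\|\le Cu^2$. Hence $A_u+R=\mathcal N_u+O(\eta)+\epsilon D_u$, uniformly in $u$. Introduce the norm

$$\|f\|_u^2=\|f'\|^2+u^2\|(v-v_-)^{1/2}f\|^2+\langle u\rangle^{4/3}\|f\|^2.$$

By (4), $|\langle D_uf,g\rangle|\le C\|f\|_u\|g\|_u$. Fix first $\eta$ and then $\epsilon$ small. Consider the circles around $z_\pm(u)$ whose radius is a small multiple of $\langle u\rangle^{4/3}$. On them the resolvent of $A_u+R$ is uniformly bounded from the dual of $\|\cdot\|_u$ to $\|\cdot\|_u$, by a Neumann series.

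The circles define rank one Riesz projections $P_\pm(u)$ of $A_u$, which are continuous in $u$. Put $G_u=\mathrm i(P_+(u)-P_-(u))$. Then $G_{-u}=\overline{G_u}$. Also $G_0\mathbf 1=0$, since the two eigenvalues are not real at $u=0$.

**3. $G_u$ is a jump operator.** Consider the form of $e^{-\mathrm i\xi v}(A_u+u^2v_-/2)e^{\mathrm i\xi v}$. Let $u\ne0$, $0\le k,l\le2$ and $k+l\ge1$. Its derivative $\partial_u^k\partial_\xi^l$ at $\xi=0$ is bounded by
$$C\langle u\rangle^{-k-2l/3}\|f\|_u\|g\|_u.$$
For the differential part this is immediate. The derivatives of the jump part are bounded operators of norm $O(\langle u\rangle^{-k})$. Indeed, the Fourier transform of the first factor of $b_i$ is $\pi e^{-|u|/2^i}$, and $\kappa$ is dominated by a fixed measure that integrates $|y|$.

By differentiating the inverse, the same bounds pass to the resolvent on the circles, shifted by $u^2v_-/2$ and held locally fixed. Point evaluations have dual norm $O(\langle u\rangle^{-1/3})$, and the circles have length $O(\langle u\rangle^{4/3})$. Conjugation multiplies a kernel by $e^{\mathrm i\xi(w-v)}$. Therefore

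$$|\partial_u^kG_u(v,w)|\le\frac{C\langle u\rangle^{2/3-k}}{1+\langle u\rangle^{4/3}|w-v|^2},\qquad k=0,1,2,\quad u\ne0.$$

Split $G_u$ by a smooth even dyadic partition of unity in $u$, and integrate by parts twice. The $i$-th piece is the Fourier transform of a real density $g_i(v,x,y)$ with $|g_i|\le Cb_i$. The possible kink at $u=0$ contributes only $O(x^{-2})$ to $g_0$.

Each $g_i$ has total mass zero, since $G_0\mathbf 1=0$ and the other pieces vanish at $u=0$. So $G_u$ has the form $\mathcal J_u$ for the signed density $g=\sum g_i$.

**4. The second model.** For large $\Delta$, the kernel $\tilde\kappa=\kappa+(2\pi/\Delta)g\,dx\,dy$ is nonnegative and satisfies (AJ) and (AN). Its operators are
$$\tilde A_u=A_u+\frac{2\pi\mathrm i}\Delta\big(P_+(u)-P_-(u)\big).$$
Thus $\tilde T_u=T_u$ for every $u$, while $\tilde L\ne L$. The invariant laws agree by Lemma 6.1(ii), and then the laws of returns agree by Lemma 6.1(i). The rescaling $(X_t,V_t)\mapsto(s^{-1/2}X_{st},V_{st})$ gives the example for every $\Delta$. ∎

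### 5.4 Proof of Theorem 3.1

The main step is a stability estimate.

**Lemma 5.1.** *There is $C_2$ with the following property. Let $u\ge C_2$ and $N\ge C_2u^3$. If two models of $\mathcal A$ satisfy $|\phi_{k,p,l}(u)-\tilde\phi_{k,p,l}(u)|\le e^{-C_2u^3}$ for all $k,p,l\le N$, then*
$$|\gamma-\tilde\gamma|\le C(u^{-1/2}\log u)^\varkappa.$$

*Proof.* Let $C_3\le j\le\sqrt u/(C_3\log u)$, with $C_3$ large.

**1. Each $\lambda_j$ is visible in the returns.** By (8), Fact 7.1 and Lemma 6.1, the functions $\varphi_j$ and $\psi_j$ have supremum norms between $1/C$ and $C$, and Lipschitz constants $O(j)$. Each therefore keeps its sign and exceeds $1/C$ in modulus on some interval of length $1/(Cj)$. So both functions

$$c\mapsto\int_{v<c}\varphi_j\,dm,\qquad c\mapsto\int_{v<c}\psi_j\,d\pi_V$$

reach modulus $1/(Cj)$ somewhere. They are Lipschitz, so they also do so at good levels.

The error in (14) is $O(u^{-1/2}\log u)$, which is negligible here when $C_3$ is large. Also $\langle\mathbf 1,\varphi_j\rangle=\langle\psi_j,\varpi\rangle=0$. Thus there are good levels $c_1,c_2$ with

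$$|\langle(I-\Pi(c_1))\mathbf 1,\varphi_j\rangle|\ge\frac1{Cj},\qquad|\langle(I-\Pi(c_2))\psi_j,\varpi\rangle|\ge\frac1{Cj}.$$

By (6), these are means over circles of radius at most $e^{Cu^2}$. On these circles, Lemma 6.2 gives $|zt|\notin(1/2,2)$ for every eigenvalue $t$ of $S_u$. Parts (i) and (ii) of Lemma 6.4 now yield

$$\frac1{Cj}\le e^{Cu^3}\Big(\max_{l\le N}|\langle S_u^l\mathbf 1,\varphi_j\rangle|+2^{-N}\Big)^{1/2},$$

and the same bound for $\langle S_u^k\psi_j,\varpi\rangle$. If $C_2$ is large, there are therefore $k,l\le N$ such that $b=S_u^l\mathbf 1$ and $a=S_u^{*k}\varpi$ satisfy

$$|\langle P_jb,a\rangle|\ge e^{-Cu^3}.\tag{10}$$

Here $C$ does not depend on $C_2$. By Lemma 6.1(i) and stationarity, $|b|\le1$ and $|a|\le\varpi$.

**2. The second model has a nearby eigenvalue.** Define $\tilde a,\tilde b$ with the same $k,l$. Apply Lemma 6.4(ii) to $T_0\oplus\tilde T_0$ and the vectors $(b,\tilde b)$, $(a,-\tilde a)$. By (5), the coefficients in that lemma are $\phi_{k,p,l}-\tilde\phi_{k,p,l}$. At $z=e^{\Delta\lambda_j}$ we obtain

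$$|\langle P_jb,a\rangle|\ |\det(I-z\tilde T_0)|\prod_{\lambda\ne\lambda_j}|1-ze^{-\Delta\lambda}|\le e^{(C-C_2/3)u^3},$$

where $\lambda$ runs over the eigenvalues of $-L$. The product is at least $e^{-Cu}$ by Lemma 6.4(i). The same would hold for the determinant if no eigenvalue of $-\tilde L$ had real part within distance 1 of $\lambda_j$. For large $C_2$ this contradicts (10).

So $|\tilde\lambda_{\iota(j)}-\lambda_j|\le1$ for some index $\iota(j)$. The same holds with the models interchanged.

**3. The indexes agree.** Both sequences have gaps of order $j$, and $\iota(j)$ is of order $j$. On a range $C\le j\le\sqrt u/(C\log u)$, the map $\iota$ is thus strictly increasing. By the interchanged statement it skips no integer. Hence $\iota(j)=j+s$ on this range, with $|s|\le C$.

Take $j$ of order $\sqrt u/\log u$, with $4j$ still in the range. Put $Y_j=4\lambda_j-\lambda_{2j}$. Then

$$O(j^\alpha)=Y_j=4\tilde\lambda_{j+s}-\tilde\lambda_{2j+s}+O(1)=4\tilde\tau_1sj+O(j^\alpha).$$

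Therefore $s=0$, and $Y_j-\tilde Y_j$ and $Y_{2j}-\tilde Y_{2j}$ are bounded. By (3), $Y_j=\tau_2(4-2^\gamma)j^\gamma(1+O(j^{-\varkappa}))$ with $\tau_2\ge1/C$. So
$$\gamma=\log_2(Y_{2j}/Y_j)+O(j^{-\varkappa}),$$
and likewise for $\tilde\gamma$. Since $\gamma,\tilde\gamma\ge\varkappa$, the lemma follows. ∎

The summands of $\Phi_n$ are bounded and involve at most $3N$ consecutive returns. By the Markov property and Lemma 6.1(ii), each entry has variance $O(N/n)$. Chebyshev's inequality gives $\|\Phi_n-\Phi\|_\infty\le n^{-1/4}$ outside an event of probability $O(N^4n^{-1/2})$.

Off that event, the vector of the selected model lies within $3n^{-1/4}$ of $\Phi$. Lemma 5.1 with $c_*=1/(5C_2)$ completes the proof. ∎

### 5.5 Proof of Theorem 3.2

**1. Two models.** Take $\sigma=1$, $\beta=\mu=\rho=0$, and no price jumps. Let $k\ge0$ be smooth and nonzero, with $\operatorname{supp}k+[0,y_0]\subset(v_-,v_+)$. The first model has $\nu(v,dy)=k(v)y^{-3/2}1_{(0,y_0)}(y)dy$.

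Fix an integer $M$, and put $\delta=n^{-8/M}$ and $\eta=c_M\delta^\varkappa$. In the second model replace $y^{-3/2}$, on $(0,\delta)$ only, by

$$(\delta/y)^\eta y^{-3/2}+q(y)1_{[\delta/2,\delta]}(y).$$

Here $q$ is the polynomial of degree below $M$ that leaves the moments of orders $1,\dots,M$ unchanged. By scaling, $|q|\le C_M\eta\delta^{-3/2}$. For $y>\delta$ we have $1-(\delta/y)^\eta\le C\eta(y/\delta)^\varkappa$.

So for small $c_M$ both models lie in $\mathcal A$, with $K$ independent of $M$. Their indexes are $1/2$ and $1/2+\eta$. From now on constants may depend on $M$.

**2. Two consecutive returns.** Let $|b|\le1$ and $\mathbf u=(u_1,u_2)$. Let $f(t)$ be obtained from $b$ by running the semigroup of $A_{u_2}$ on $[0,\Delta]$ and then that of $A_{u_1}$ on $[\Delta,2\Delta]$. Then $|f|\le1$ and

$$\partial_tf-\tfrac12f''=\mathcal J_0f-\tfrac12u(t)^2vf.$$

Analyticity gives $\|e^{tL}\|_{L^2\to C^1}\le Ct^{-3/4}$ for $t\le2\Delta$. By Duhamel's formula, $\|f(t)\|_{C^1}\le C(1+|\mathbf u|^2)$ for $t\ge\Delta/2$.

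On a neighborhood of $\operatorname{supp}k+[0,y_0]$, the operator $\mathcal J_0$ maps $C^{s+1}$ to $C^s$. The interior estimate for the heat equation takes a right-hand side bounded in $C^s$ to a solution bounded in $C^{s+3/2}$, on a slightly smaller space-time set. After finitely many steps, $f(t)$ has $C^{M+1}$ norm at most $C(1+|\mathbf u|)^C$ on $\operatorname{supp}k+[0,y_0]$, for $t\in[\Delta,2\Delta]$.

Taylor's formula and the matched moments give $\|(\tilde L-L)f(t)\|_\infty\le C\delta^M(1+|\mathbf u|)^C$. A second use of Duhamel's formula gives the first bound in

$$\|(\tilde T_{u_1}-T_{u_1})T_{u_2}b\|_\infty\le\min\big\{C\delta^M(1+|\mathbf u|)^C,\ 2e^{-\Delta v_-|\mathbf u|^2/2}\big\}.$$

The second bound holds because the returns are Gaussian given $V$.

Invert the Fourier transform in $\mathbf u$. For each value $(x_1,x_2)$ of the two returns, the two resulting measures in the final state differ by $O(\delta^{M/2})$ in total variation. Integrate over $|x_i|\le\delta^{-M/8}$ and use Chebyshev's inequality outside. Changing the model in the first of two periods thus changes the joint law of both returns and the final state by $O(\delta^{M/4})$, from any initial state.

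**3. All returns.** Start from $\pi_V$ and change the model in $2n$ periods, one after another. The total change is $O(n\delta^{M/4})=O(1/n)$. By Lemma 6.1(ii), after $n$ periods the second model is exponentially close to stationarity. So the two stationary laws of $n$ returns are at total variation distance $o(1)$.

The indexes differ by $c_Mn^{-8\varkappa/M}$. Choose $M>8\varkappa/\varepsilon$ and apply the two-point testing bound. ∎

## 6 Auxiliary results

**Lemma 6.1.** *(i) Put $X^0=X-Z$. For bounded $b$ and $t>0$,*
$$\mathbb E\big[e^{\mathrm iu(X^0_{s+t}-X^0_s)}b(V_{s+t})\mid\mathcal F_s\big]=(e^{tA_u}b)(V_s).$$

*(ii) We have $\pi_V=\varpi m$, with $1/C\le\varpi\le C$ and $L^*\varpi=0$. On centered functions in $L^2(\pi_V)$, the norm of $e^{tL}$ is at most $e^{-t/C}$.*

*(iii) If $\varphi$ is real and $L^*\varphi=-\lambda\varphi$ with $\lambda\ge0$, then $\|\varphi'\|_\infty\le C(1+\sqrt\lambda)\|\varphi\|_\infty$.*

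*Proof.* (i) Take $b\in\mathcal D$ and a large $\lambda$. The function $f=(\lambda-A_u)^{-1}b$ is $C^1$, and its equation shows that $f''$ is bounded. Itô's formula holds for such functions (Protter, 2005, Chapter IV, Theorem 71), and $f'(v_\pm)=0$ removes the reflection term. So

$$e^{-\lambda t+\mathrm iuX_t^0}f(V_t)+\int_0^te^{-\lambda s+\mathrm iuX_s^0}b(V_s)ds$$

is a bounded martingale. Hence both sides of (i) have the same Laplace transform in $t$, and they agree by right continuity. A monotone class argument extends this to bounded $b$, since $e^{tA_u}$ maps $L^2$ continuously to $C(\mathbb V)$.

(ii) Fix $\lambda\le C$ for which the form of $\lambda-L$ is uniformly coercive on $H^1$. Let $g(\cdot,w)=(\lambda-L)^{-1}\delta_w$ be the resolvent kernel with respect to $m$. The map $w\mapsto\delta_w\in(H^1)^*$ is bounded and Hölder continuous, so $g$ is bounded and uniformly Hölder continuous. Coercivity gives $g(w,w)\ge1/C$.

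By (i), $g(v,\cdot)\ge0$ for $\pi_V$-almost every $v$, and stationarity gives $\varpi(w)=\lambda\int g(v,w)\pi_V(dv)$. Thus
$$C\ge\varpi(w)\ge C^{-1}\pi_V([w-1/C,w+1/C]).$$
Iterating the lower bound across $\mathbb V$ gives $\varpi\ge1/C$.

Stationarity also gives $L^*\varpi=0$. For real $f\in\mathcal D$ we have $Lf^2-2fLf\ge\sigma^2f'^2$. Poincaré's inequality then yields $-\int fLf\,d\pi_V\ge\operatorname{Var}_{\pi_V}(f)/C$, which proves the decay.

(iii) The function $\varphi$ lies in the form domain $H^1$. By (AJ) and Fubini's theorem, $\langle\mathcal J_0f,\varphi\rangle=\int f'F\,dv$ with $\|F\|_\infty\le C\|\varphi\|_\infty$. The weak equation says that
$$\tfrac12\sigma^2m\varphi'=F+Y,\qquad Y'=-\lambda\varphi m.$$
The integral of $\varphi'$ over any interval is at most $2\|\varphi\|_\infty$ in modulus. So every interval of length $\epsilon=|\mathbb V|/(1+\sqrt\lambda)$ contains a point where $|Y|\le C\|\varphi\|_\infty/\epsilon$. The bound on $Y'$ extends this to all points. ∎

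In the next two lemmas $u\ge C$ and $\|f\|_h=\|f\|+h\|f'\|$. We write $\|\cdot\|_*$ for the operator norm from the dual of $(H^1,\|\cdot\|_h)$ to $(H^1,\|\cdot\|_h)$.

**Lemma 6.2.** *Call $c\in[0,v_+]$ good if*

$$\|(B-c-\mathrm iy)^{-1}\|_*\le\frac C{h+|y|},\qquad|y|\le1.\tag{11}$$

*For a suitable $C$, the good levels fill at least three quarters of every subinterval of length $h$. For good $c$, all eigenvalues $\zeta$ of $B$ satisfy $|\operatorname{Re}\zeta-c|\ge h/C$. Those with $\operatorname{Re}\zeta<c$ lie inside the rectangle $[-1,c]+\mathrm i[-1,1]$. On its other three sides, $\|(B-\zeta)^{-1}\|_*\le C$.*

*Proof.* **1. A self-adjoint part.** Let $H\ge0$ be the operator of the form $\int(|h\sigma f'+\mathrm irf|^2+\omega|f|^2)dm$ on $H^1$. Since $r(v_\pm)=0$, its domain is $\mathcal D$. Integration by parts and (4) give

$$W:=B-H=\mathrm ih\Big(\frac{(r\sigma m)'}m-2\mu\Big)-2h^2\mathcal J_u,\qquad\|Wf\|\le Ch\|f\|_h\le Ch\|(1+H)^{1/2}f\|.$$

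Let $\operatorname{Re}\zeta\le v_++1$, and let $d$ be the distance from $\zeta$ to the spectrum of $H$. Then $\|W(H-\zeta)^{-1}\|\le Ch(1+1/d)$. For a large constant $M\ge12$ this yields

$$\|(B-\zeta)^{-1}\|\le2/d\qquad\text{if }d\ge Mh/4.\tag{12}$$

**2. The eigenvalues of $H$ do not cluster.** Multiplication by $\exp(\mathrm iu\int r/\sigma)$ and the Liouville transformation turn $H$ into $-h^2\partial_x^2+\omega+O(h^2)$ on $[0,\ell]$. Here $d\omega/dx\ge1/C$. Dropping the last term moves the eigenvalues by $O(h^2)$. Passing to Dirichlet conditions changes the counting function by at most 2.

For $|c|\le v_++1$, let $f$ solve $h^2f''=(\omega-c)f$ with $f(\ell)=0$ and $f'(\ell)=1$. The function $h^2f'^2+(c-\omega)f^2$ has derivative $-\omega'f^2$ and is positive at $\ell$. Hence
$$\int f^2dx\le C\,(f^2+h^2f'^2)(0).$$
Also $h^2(f'\partial_cf-f\partial_cf')'=f^2$. So the angle $\theta(c)=\arg(hf'(0)+\mathrm if(0))$ is strictly monotone, and

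$$|\theta'(c)|=\frac{\int f^2dx}{h\,(f^2+h^2f'^2)(0)}\le\frac Ch.$$

The Dirichlet eigenvalues are the solutions of $\theta(c)\in\pi\mathbb Z$, so they are at least $h/C$ apart. Thus $H$ has at most $C$ eigenvalues in each interval of length $h$ in this range.

**3. Choice of the level.** We use the artificial gap of Markus and Matsaev, 1982. Fix $c_0\in[0,v_+]$. Let $P$ be the spectral projection of $H$ for $[c_0-Mh,c_0+Mh]$; its rank is at most $C$.

The proof of (12) applies to $H+3MhP$ and $B_1=B+3MhP$. It gives $\|(B_1-\zeta)^{-1}\|\le4/(Mh)$ on the disc $|\zeta-c_0|\le Mh/2$. So
$$F(\zeta)=\det\big(I-3MhP(B_1-\zeta)^{-1}\big)$$
is holomorphic and bounded by $C$ on this disc. At $\zeta_0=c_0+\mathrm iMh/4$, the bound (12) shows that $1/F(\zeta_0)=\det(I+3MhP(B-\zeta_0)^{-1})$ is bounded too.

By Fact 7.3, $|F|\ge1/C$ on $|\zeta-c_0|\le Mh/3$, outside discs of total diameter $h/4$. At such points, Fact 7.2 and the factorization
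$$B-\zeta=\big(I-3MhP(B_1-\zeta)^{-1}\big)(B_1-\zeta)$$
give $\|(B-\zeta)^{-1}\|\le C/h$. Remove from $[c_0,c_0+h]$ the projections of the exceptional discs. For the remaining $c$ we obtain (11) in the $L^2$ operator norm, using (12) when $|y|\ge Mh/4$.

Write $R(\zeta)=(B-\zeta)^{-1}$. Coercivity gives $\|R(-1)\|_*\le C$. The identity
$$R(\zeta)=R(-1)+(\zeta+1)R(-1)^2+(\zeta+1)^2R(-1)R(\zeta)R(-1)$$
transfers the bounds to $\|\cdot\|_*$. The remaining claims follow from (11) and (12). ∎

**Lemma 6.3.** *Let $c$ be good and put $D=\Pi(c)-1_{v<c}$. For Lipschitz $b$ write $[b]=\|b\|_\infty+\sqrt h\|b'\|_\infty$. Then, for Lipschitz $a$ and $b$,*

$$\|Db\|+\|D^*b\|\le Ch^{1/4}(\log u)\,[b],\tag{13}$$

$$|\langle Db,a\rangle|\le Ch^{1/2}(\log u)\,[a][b].\tag{14}$$

*Proof.* Let $[a]=[b]=1$ and $\delta=\sqrt h$. We have $\Pi(c)=-(2\pi\mathrm i)^{-1}\oint R(\zeta)d\zeta$ over the rectangle of Lemma 6.2. In particular $\|D\|\le C\log u$.

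Use a smooth cutoff to write $b=b_1+b_2$, where $b_1$ is supported in $|v-c|\le2\delta$ and $b_2$ vanishes on $|v-c|\le\delta$. Then $\|b_1\|\le Ch^{1/4}$ and $[b_2]\le C$. Split $a$ in the same way.

The form of $B-v$ is

$$\mathfrak e(f,g)=\int\big(h^2\sigma^2f'\bar g'-\mathrm ihr\sigma(f'\bar g-f\bar g')\big)dm+\langle Wf,g\rangle.$$

Since $r(v_\pm)=0$, the derivative in the middle term can be put on either factor. Hence

$$|\mathfrak e(f,g)|\le Ch\min\{\|f\|_{H^1}\|g\|_h,\ \|f\|_h\|g\|_{H^1}\}.$$

For $\zeta=c+\mathrm iy$ put $f=b_2/(v-\zeta)$ and $g=a_2/(v-\bar\zeta)$. Both have $\|\cdot\|_h$ norm at most $C(\delta+|y|)^{-1/2}$ and $H^1$ norm at most $C\delta^{-1}(\delta+|y|)^{-1/2}$.

We have $R(\zeta)b_2-f=-R(\zeta)\mathfrak e(f,\cdot)$, and similarly for the adjoint. By (11),

$$\|R(\zeta)b_2-f\|_h+\|R(\zeta)^*a_2-g\|_h\le\frac{Ch^{1/4}}{h+|y|}.$$

Consequently,

$$|\langle R(\zeta)b_2-f,a_2\rangle|\le|\mathfrak e(f,g)|+|\mathfrak e(f,R(\zeta)^*a_2-g)|\le\frac{Ch^{1/2}}{h+|y|}.$$

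On the other sides of the rectangle the same bounds hold with 1 in place of $|y|$. By Cauchy's formula, $-(2\pi\mathrm i)^{-1}\oint f\,d\zeta=1_{v<c}b_2$. Integration gives
$$\|Db_2\|+\|D^*a_2\|\le Ch^{1/4}\log u,\qquad|\langle Db_2,a_2\rangle|\le Ch^{1/2}\log u.$$

Together with the bounds on $\|D\|$, $\|b_1\|$ and $\|a_1\|$, this proves (13). For (14), write $\langle Db,a\rangle=\langle b_1,D^*a\rangle+\langle Db_2,a_1\rangle+\langle Db_2,a_2\rangle$. ∎

**Lemma 6.4.** *Let $u\ge1$, and let $T$ be $S_u$, $T_0$ or $T_0\oplus\tilde T_0$. Fix $C_0\ge1$, on which $C$ may depend, and let $|z|\le e^{C_0u^2}$.*

*(i) The product of $|1-zt|$ over any collection of eigenvalues $t$ of $T$ is at least $e^{-Cu}$, provided each factor is at least $1/C_0$.*

*(ii) Suppose that $\|a\|$, $\|b\|$ and all $|\langle T^pb,a\rangle|$ are at most $C_0$, and that $|\langle T^pb,a\rangle|\le d$ for $0\le p\le N$. Then the entire function $F(z)=\det(I-zT)\langle(I-zT)^{-1}b,a\rangle$ satisfies*
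$$|F(z)|\le e^{Cu^3}(d+2^{-N})^{1/2}.$$

*Proof.* Let $A$ be the generator with $T=e^{\Delta A}$. By (4),
$$\operatorname{Re}\langle Af,f\rangle\le Cu^2\|f\|^2-\|f'\|^2/C.$$
By Liouville's formula (Temam, 1997, Chapter V), the logarithm of a $k$-dimensional volume transported by $e^{tA}$ has derivative $\sum_{i\le k}\operatorname{Re}\langle Af_i,f_i\rangle$. Here $(f_i)$ is an orthonormal basis of the transported subspace. By the min-max principle, this sum is at most $Cku^2-k^3/C$.

So the singular values of $T$ satisfy $s_1\cdots s_k\le\exp(Cku^2-k^3/C)$. By Fact 7.2, both $s_k$ and the $k$-th eigenvalue $t_k$ are at most $\exp(Cu^2-k^2/C)$ in modulus.

Thus $|zt_k|\le2^{-k}$ for $k\ge Cu$, which proves (i).

For (ii), Fact 7.2 gives $|F|\le e^{Cu^3}$ on the circle of radius $2e^{2C_0u^2}$. The power series gives $|F|\le e^{Cu^3}(d+2^{-N})$ on the circle of radius $1/2$. Apply Hadamard's three circles theorem at the geometric mean of these radii. ∎

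## 7 Appendix

**Fact 7.1** (Sturm-Liouville asymptotics; Titchmarsh, 1962, Chapter I). *Under (AD), the substitution $x=\int_{v_-}^vdw/\sigma$, $f\mapsto(\sigma m)^{1/2}f$ tur' $2H_0$ into $-\partial_x^2$ plus a bounded potential on $[0,\ell]$, with Robin conditions. With $a=(2\vartheta'/(\pi m))^{1/2}$, for $j\ge1$,*

$$\lambda_j^0=\tau_1j^2+O(1),\qquad j\|e_j-a\cos j\vartheta\|_\infty+\|(e_j-a\cos j\vartheta)'\|_\infty=O(1).$$

*For $|\lambda|\ge C$ outside the discs $|\lambda-\lambda_j^0|<\tau_1j/2$, the kernel of $(H_0-\lambda)^{-1}$ is $O(|\lambda|^{-1/2})$ and its first derivatives are $O(1)$.*

**Fact 7.2** (Gohberg and Krein, 1969, Chapters II and V). *Let $T$ be of trace class, with singular values $s_k$ and eigenvalues $t_k$ ordered by decreasing modulus. Then $|t_1\cdots t_k|\le s_1\cdots s_k$. The functions $\det(I-zT)=\prod(1-zt_k)$ and $\det(I-zT)(I-zT)^{-1}$ are entire, and both are bounded in norm by $\prod(1+|z|s_k)$.*

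**Fact 7.3** (Cartan's estimate; Levin, 1996, Lecture 11). *Let $F$ be holomorphic in the unit disc, with $|F|\le C_0$ and $|F(\mathrm i/2)|\ge1/C_0$. For each $\epsilon>0$ there is $c=c(C_0,\epsilon)>0$ such that $|F|\ge c$ on $\{|z|\le2/3\}$, outside discs of total diameter at most $\epsilon$.*

## References

Ackerer, D., Filipović, D. and Pulido, S., 2018. The Jacobi stochastic volatility model. Finance Stoch. 22, 667–700.

Aït-Sahalia, Y. and Jacod, J., 2009. Estimating the degree of activity of jumps in high frequency data. Ann. Statist. 37, 2202–2244.

Belomestny, D., 2010. Spectral estimation of the fractional order of a Lévy process. Ann. Statist. 38, 317–351.

Belomestny, D., 2011. Spectral estimation of the Lévy density in partially observed affine models. Stochastic Process. Appl. 121, 1217–1244.

Belomestny, D. and Panov, V., 2011. Abelian theorems for stochastic volatility models with application to the estimation of jump activity of volatility. SFB 823 Discussion Paper 45/2011.

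Gobet, E., Hoffmann, M. and Reiß, M., 2004. Nonparametric estimation of scalar diffusions based on low frequency data. Ann. Statist. 32, 2223–2253.

Gohberg, I. and Krein, M., 1969. Introduction to the theory of linear nonselfadjoint operators. American Mathematical Society.

Hansen, L. P., Scheinkman, J. and Touzi, N., 1998. Spectral methods for identifying scalar diffusions. J. Econometrics 86, 1–32.

Levin, B. Ya., 1996. Lectures on entire functions. American Mathematical Society.

Markus, A. and Matsaev, V., 1982. Comparison theorems for spectra of linear operators and spectral asymptotics. Trudy Moskov. Mat. Obshch. 45, 133–181.

Mies, F., 2020. Rate-optimal estimation of the Blumenthal-Getoor index of a Lévy process. Electron. J. Stat. 14, 4165–4206.

Phillips, P. C. B., 1973. The problem of identification in finite parameter continuous time models. J. Econometrics 1, 351–362.

Protter, P., 2005. Stochastic integration and differential equations, 2nd ed. Springer.

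Speakman, J. M. O., 1967. Two Markov chains with a common skeleton. Z. Wahrsch. Verw. Gebiete 7, 224.

Temam, R., 1997. Infinite-dimensional dynamical systems in mechanics and physics, 2nd ed. Springer.

Titchmarsh, E. C., 1962. Eigenfunction expansions associated with second-order differential equations, Part I, 2nd ed. Clarendon Press.

Todorov, V. and Tauchen, G., 2011. Volatility jumps. J. Bus. Econom. Statist. 29, 356–371.
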